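# A Sharp Rate Threshold for Adaptive Actions of Bounded Sensitivity in Gaussian State Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choudhuri and Mitra gave the optimal tradeoff between message rate and state distortion for the Gaussian channel with additive action-dependent state, when both encoders see the past states. This paper determines when that tradeoff can be attained by actions of bounded sensitivity, meaning bounded mean-square closed-loop gain from the disturbance to the action. For rates below the unconstrained capacity, this is possible if and only if the message rate is at least $R_c$, the capacity of the channel from action to state. At and above $R_c$, a first-order linear filter with message-dependent rotations and offsets is optimal. Below $R_c$, codes of bounded sensitivity stay away from the optimum, even if they are nonlinear and have unlimited memory. The same threshold appears for unrestricted codes when the encoders measure the disturbance through independent Gaussian noises of small variance $t$. The excess distortion is then $\Theta(t)$ above $R_c$ and at least a constant times $t^{960/961}$ below it. The latter exponent is not claimed to be sharp.

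## I. Introduction

Suppose that a vehicle and a companion transmitter report to a distant station, which wants both a message and an estimate of the vehicle's state. The state is the sum of the vehicle's action and a random disturbance. By reacting to past disturbances, the vehicle can help to describe them. Every reaction, however, becomes part of the state that must be estimated.

Block Markov coding resolves this conflict by making the action a codeword, which the station decodes and removes. The codeword is selected by quantizing a long block of disturbances, so a small measurement error can change it completely. We ask whether an optimal action can instead respond gently to the disturbance, as a linear controller does.

Channels with action-dependent states are due to Weissman [2]. Choudhuri and Mitra [1] combined them with strictly causal state communication [3] and gave the Gaussian tradeoffs for nonadaptive and adaptive actions. Later work treats adaptive actions further [4], common reconstruction [5], output feedback [6] and general channels [7]. To our knowledge, none of it determines when linear actions are optimal, or how the adaptive gain responds to sensor noise. Optimality of uncoded transmission in other models is studied in [8]–[10]. The suboptimality of linear control when a control also carries information goes back to Witsenhausen [11], and the fragility of long quantizers at separate terminals is studied in [12].

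We show that the answer changes at one explicit rate. The construction uses all-pass filtering, an idea familiar from Gaussian feedback capacity [13], and lets the message rotate the filter's coordinates. The converse starts from the fact that, for a nearly optimal code, state and output are each nearly Gaussian given the other and the message. Exactly Gaussian conditionals with constant variances force joint Gaussianity (see [14], and [15] for a vector statement). We prove a consequence of this rigidity that survives a small relative entropy *per coordinate*, uniformly in the dimension. Stability of a different Gaussian characterization was applied to channel coding in [16].

Section II states and proves the threshold theorem. Section III treats noisy sensors, Section IV gives examples, and Section V concludes.

## II. Problem Setup and Main Result

The channel of [1, Sec. IV-B] is

$$S_i=A_i+G_i,\qquad Y_i=X_i+S_i+Z_i, \tag{1}$$

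where the disturbances $G_i\sim\mathrm N(0,Q)$ and noises $Z_i\sim \mathrm N(0,N)$ are all independent. Letters without subscripts denote vectors of length $n$, and logarithms are natural. For a random vector or matrix, put $\|\xi\|^2=\frac1n\mathsf E|\xi|^2$, where $|\cdot|$ is the Euclidean or Frobenius norm. The associated inner product is $\langle\cdot,\cdot\rangle$, and $\operatorname{Var}(\xi|U)=\|\xi-\mathsf E[\xi|U]\|^2$.

A code for a uniform message $M$ consists of

- an action encoder $A_i=a_i(M,S^{i-1})$ with $\|A\|^2\le P_A$,
- a channel encoder $X_i=x_i(M,S^{i-1})$ with $\|X\|^2\le P_X$, and
- a decoder that maps $Y$ to estimates $\hat M$ and $\hat S$.

A pair $(R,D)$ is achievable if some sequence of codes with $n\to\infty$ has limiting rate at least $R$, vanishing error probability, and $\limsup\|S-\hat S\|^2\le D$. Assume $P_A,P_X,Q,N>0$, and set

$$\gamma=\sqrt{P_X/P_A},\qquad g=1+\gamma,\qquad P=g^2P_A+Q+N.$$

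The adaptive tradeoff of [1], written as a function of the rate, is

$$D^*(R)=\frac{QN}{P}e^{2R},\qquad 0\le R< R_{\max}=\frac12\log\frac{P}{Q+N}. \tag{2}$$

Solving (1) recursively expresses the action as a closed-loop map $A=a(M,G)$. Let $\tilde G$ be an independent copy of $G$, and put

$$G_\theta=(1-\theta)G+\sqrt{2\theta-\theta^2}\,\tilde G .$$

The *sensitivity* of the code is

$$\sup_{0<\theta\le1}\frac{\|a(M,G_\theta)-a(M,G)\|^2}{\|G_\theta-G\|^2}.$$

The denominator equals $2Q\theta$. Let $D_\Gamma(R)$ be the least distortion achievable at rate $R$ by codes of sensitivity at most $\Gamma$. This places no restriction on the channel encoder or the decoder.

**Theorem 1.** *Let $0\le R<R_{\max}$, and let*

$$R_c=\frac12\log\Bigl(1+\frac{P_A}{Q}\Bigr).$$

*(a) If $R\ge R_c$, then $D_\Gamma(R)=D^*(R)$ for all $\Gamma\ge P_A/Q$. For each message, both encoders can be taken affine in the past states.*

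*(b) If $R<R_c$, there is $c>0$, depending only on $R,P_A,P_X,Q,N$, such that*

$$D_\Gamma(R)\ge D^*(R)+c\,\Gamma^{-960}\qquad\text{for all }\Gamma\ge1 .$$

*Remark 1.* An action that is affine in the past states, with arbitrary time-varying and message-dependent coefficients, has sensitivity $\operatorname{Var}(A|M)/Q\le P_A/Q$. Affine actions therefore attain (2) if and only if $R\ge R_c$. Part (b) also covers all nonlinear actions for which $a(m,\cdot)$ is $\sqrt\Gamma$-Lipschitz.

*Remark 2.* Formula (2) is stated without proof in [1]. Its converse is proved below. Its achievability by unrestricted codes follows by applying [3, Prop. 2] to the input $A+X=gA$, since that decoder recovers the transmitted codewords. Our proofs do not use this fact.

In the proofs of the theorems, $D=D^*(R)$. Both directions depend on the affine function

$$\psi(p)=\frac{p+Q}{D}-\frac{g^2p+Q+N}{N},$$

whose values at the ends of $[0,P_A]$ are

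$$\psi(0)=\frac PN\bigl(e^{-2R}-e^{-2R_{\max}}\bigr)>0,\qquad \psi(P_A)=\frac PN\bigl(e^{2(R_c-R)}-1\bigr). \tag{3}$$

Thus $\psi$ has a root in $[0,P_A]$ exactly when $R\ge R_c$. The root will be the action power spent on feedback.

We need two lemmas. Denote the normalized conditional relative entropy of $\xi$ with respect to $\mathrm N(0,I)$ by

$$\mathcal D(\xi|U)=\tfrac12\log2\pi+\tfrac12\|\xi\|^2-\tfrac1n h(\xi|U)\ \ge 0.$$

**Lemma 1.**

*(i) $\mathcal D(\xi|U,U')=\mathcal D(\xi|U)+\frac1nI(\xi;U'|U)$.*

*(ii) On an extended probability space there is $\xi^*\sim\mathrm N(0,I)$, independent of $U$, with $\|\xi-\xi^*\|^2\le2\mathcal D(\xi|U)$.*

*(iii) $\|\mathsf E[\xi|U]\|^2\le2\mathcal D(\xi|U)$.*

*(iv) If a matrix $K=K(U)$ has operator norm at most $L$, then $\|K\xi\|\le\|K\|+L\sqrt{2\mathcal D(\xi|U)}$.*

Part (i) is immediate. Part (ii) is Talagrand's transportation inequality [17], applied conditionally on $U$, and it implies (iii) and (iv).

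The next lemma is the main tool of the converse. It is proved in Section II-C.

**Lemma 2.** *Let $S,Y$ be any random vectors in $\mathbb R^n$ with $\|S\|,\|Y\|\le C_0$. Put $v=\mathsf E[Y|S]$ and $w=\mathsf E[S|Y]$, and suppose that*

$$\mathcal D(Y-v|S)\le\eta,\qquad \mathcal D(S-w|Y)\le\eta .$$

*For functions $f$ of $S$, let $\Pi f=\mathsf E[\mathsf E[f|Y]|S]$. Then, for every integer $k\ge1$,*

$$\bigl|\langle v,(1-\Pi^k)v\rangle-\langle S,\Pi(1-\Pi^k)S\rangle\bigr|\le Ck^2\eta^{1/240},$$

*where $C$ depends only on $C_0$. The same holds if every conditioning, and the argument of $f$, includes a further random variable $\Omega$.*

Note that $\Pi$ is self-adjoint, that $0\le\Pi\le1$, and that $\langle f,(1-\Pi)f\rangle=\operatorname{Var}(f|Y)$.

### A. Proof of Achievability

Let $R_c\le R<R_{\max}$.

**Filter design.** Put

$$\mu=1-\frac DQ-\frac DN,\qquad \lambda=\frac{g^2D}{N}-1,\qquad \nu=1-\frac{gD}{N}.$$

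Then $D\psi(p)=Q\mu-\lambda p$. By (3), $\mu>0$ and $\lambda>0$, and the root $p=Q\mu/\lambda$ is at most $P_A$. With $z$ denoting unit delay, define

$$F(z)=\frac{\beta z}{1-\alpha z},\qquad (\alpha,\beta)=\frac{(\nu,\mu)}{\sqrt{\nu^2+\lambda\mu}}.$$

This filter is stable and strictly causal. Driven by $G$, it has stationary output power $Q\beta^2/(1-\alpha^2)=p$.

On the unit circle $|F|=|\beta+\alpha F|$, that is, $\lambda|F|^2-2\nu\operatorname{Re}F-\mu=0$. Equivalently,

$$|1+F|^2=D\Bigl(\frac1Q+\frac{|1+gF|^2}{N}\Bigr). \tag{4}$$

Also $\lambda+2\nu-\mu=D/Q+D\gamma^2/N>0$, which gives $|\alpha-\beta|<1$. Hence $1+F$ has no zeros in the closed unit disc, and $\log|1+F|$ has mean zero on the circle.

**Encoding.** A block consists of $b$ frames of length $\ell$. It is governed by a letter $\omega=(O_j,B_j)_{j\le b}$, where $O_j$ is an orthogonal matrix and $B_j\in\mathbb R^\ell$. Both encoders can compute past disturbances. Starting from $T_1=0$, in frame $j$ they use

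$$A(j)=O_j(B_j+T_j),\qquad X(j)=\gamma A(j),\qquad T_{j+1}=\alpha T_j+\beta O_j^{\mathsf T}G(j).$$

Given $\omega$, undoing the rotations produces $\ell$ independent scalar systems of the form

$$S=B+(1+F)G,\qquad Y=gB+(1+gF)G+Z .$$

We apply the Szegő limit theorems for Toeplitz matrices [18], writing $\int$ for the mean over the unit circle. As $b\to\infty$, uniformly in $\omega$ and $\ell$, the per-symbol minimum mean-square error for $S$ tends to

$$\int\frac{|1+F|^2}{1/Q+|1+gF|^2/N}=D .$$

Likewise, by (4),

$$\frac{h(Y|\omega)}{b\ell}\to\frac12\int\log\bigl(2\pi e(N+Q|1+gF|^2)\bigr)=\frac12\log\frac{2\pi eQN}{D}.$$

**Codebook generation.** Draw the $O_j$ from Haar measure and the $B_j$ from $\mathrm N(0,(P_A-p)I)$, all independently. The noiseless output $V(j)=gA(j)+G(j)$ has law $\mathrm N(0,v_jI)$, where $v_j$ increases to $P-N$. The vectors $O_j^{\mathsf T}V(j)$ are jointly independent of the rotations. The directions of the $V(j)$ are therefore independent, uniform, and independent of all the lengths.

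Replace the length of $V(j)$ by $\sqrt{v_j}\chi_j$, where the $\chi_j$ are fresh independent chi variables with $\ell$ degrees of freedom. This gives independent Gaussian vectors $V^*(j)$. A chi variable has variance at most one, so $\mathsf E|V(j)-V^*(j)|^2\le2v_j$.

By convexity, the relative entropy of the law of $V+Z$ with respect to that of $V^*+Z$ is at most $\mathsf E|V-V^*|^2/(2N)\le bP/N$. The two laws have equal power in each frame. Hence

$$h(Y)\ge\frac\ell2\sum_{j\le b}\log\bigl(2\pi e(v_j+N)\bigr)-\frac{bP}{N}.$$

As $b,\ell\to\infty$, we obtain

$$\liminf\frac{I(\omega;Y)}{b\ell}\ge\frac12\log\frac{PD}{QN}=R.$$

Fix large $b$ and $\ell$, and reset the filter between blocks. Then $\omega\mapsto Y$ is a memoryless channel. The coding theorem with an input cost [19, Ch. 7] supplies reliable codes at every rate below $I(\omega;Y)/(b\ell)$ whose codewords have offset power at most $P_A-p$. Both power constraints hold, because $T_j$ is centered and has power at most $p$.

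**Decoding.** The receiver decodes the message and applies the linear estimator for the decoded letters. This estimator is linear in $Y$ and the decoded offsets, with norm bounded independently of the number of blocks. Thus $|S-\hat S|^2/n$ has a bounded second moment, and decoding errors add vanishing distortion.

Letting $b,\ell\to\infty$ shows that $(R,D)$ is achievable by affine encoders. By Remark 1, their sensitivity is at most $P_A/Q$. ∎

### B. Proof of the Converse

For use in Section III, we allow slightly more general codes. Let $\Omega$ determine $M$ and be independent of $(G,Z)$. Let $A=a(\Omega,G)$, with $A_i$ depending only on $(\Omega,G^{i-1})$. Let $X_i$ depend on $(\Omega,G^{i-1})$ and on further noise independent of $(\Omega,G,Z)$. Implied constants depend only on $R,P_A,P_X,Q,N$.

Strict causality gives $\|Y\|^2=\|A+X\|^2+Q+N$. Moreover,

$$\|A+X\|^2=g\|A\|^2+\frac g\gamma\|X\|^2-\frac1\gamma\|X-\gamma A\|^2\le g^2P_A-\frac1\gamma\|X-\gamma A\|^2 .$$

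Since $I(M;Y)+I(G;Y|\Omega)\le I(\Omega,G;Y)\le h(Y)-h(Z)$, it follows that

$$\frac1nI(M;Y)+\frac1nI(G;Y|\Omega)\le\frac12\log\frac{P-\|X-\gamma A\|^2/\gamma}{N}. \tag{5}$$

Given $\Omega$, the vectors $S$ and $G$ determine each other, and the chain rule gives $h(S|\Omega)=h(G)$. Therefore

$$\frac1nI(G;Y|\Omega)=\frac12\log(2\pi eQ)-\frac1nh(S|Y,\Omega)\ge\frac12\log\frac{Q}{\|S-\hat S\|^2}. \tag{6}$$

With Fano's inequality, (5) and (6) show that no distortion below $D^*(R)$ is achievable. This completes part (a).

Call a code *$\epsilon$-good* if $I(M;Y)\ge n(R-\epsilon)$ and $\|S-\hat S\|^2\le D+\epsilon$. Because $\frac12\log(P/N)=R+\frac12\log(Q/D)$, such a code satisfies

$$\|X-\gamma A\|^2=O(\epsilon),\qquad \frac1nI(G;Y|\Omega)\le\frac12\log\frac QD+\epsilon. \tag{7}$$

**Proposition 1.** *Let $0\le R<\min\{R_c,R_{\max}\}$ and $0<\theta\le\epsilon\le1/2$. If an $\epsilon$-good code satisfies $\|a(\Omega,G_\theta)-A\|^2\le\epsilon$, then $\theta=O(\epsilon^{961/960})$.*

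*Proof.* Put

$$G'=G_\theta,\qquad A'=a(\Omega,G'),\qquad S'=A'+G',\qquad V'=gA'+G'.$$

We pair the perturbed state $S'$ with the original output $Y$. By the hypothesis and (7), both $\|S'-S\|^2$ and $\|X+S-V'\|^2$ are $O(\epsilon)$.

*Both conditionals are nearly Gaussian.* Let $v=\mathsf E[Y|S',\Omega]$ and $w=\mathsf E[S'|Y,\Omega]$. Then $\|v-V'\|^2=O(\epsilon)$ and $\operatorname{Var}(Y|S',\Omega)\le N+O(\epsilon)$. Since $h(Y|S',\Omega)\ge h(Z)$,

$$\mathcal D\bigl((Y-v)/\sqrt N\,\big|\,S',\Omega\bigr)=O(\epsilon).$$

Data processing gives $I(G';Y|\Omega)\le I(G;Y|\Omega)$. The equality in (6) also holds for the primed variables, so (7) yields $\frac1nh(S'|Y,\Omega)\ge\frac12\log(2\pi eD)-\epsilon$. In addition, $\|S'-\hat S\|^2\le D+O(\sqrt\epsilon)$. Together these give

$$\operatorname{Var}(S'|Y,\Omega)=D+O(\sqrt\epsilon),\qquad \mathcal D\bigl((S'-w)/\sqrt D\,\big|\,Y,\Omega\bigr)=O(\sqrt\epsilon).$$

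Apply Lemma 2 to $(S'/\sqrt D,\,Y/\sqrt N)$, conditionally on $\Omega$:

$$\frac1N\langle V',(1-\Pi^k)V'\rangle=\frac1D\langle S',\Pi(1-\Pi^k)S'\rangle+O(k^2\epsilon^{1/480}). \tag{8}$$

*Powers of $\Pi$ nearly annihilate $G'$.* Define

$$\sigma=\frac{\mathsf E[\tilde G|G',Y,\Omega]}{\sqrt{2\theta-\theta^2}}.$$

Then $\mathsf E[\sigma|G',\Omega]=G'$ and $\mathsf E[\sigma|Y,\Omega]=0$. Also

$$I(\tilde G;G',Y|\Omega)\le-n\log(1-\theta)+h(Y|G',\Omega)-h(Z)=O(n\epsilon).$$

Lemma 1(i) and (iii) now give $\|\sigma\|^2=O(\epsilon/\theta)$. For every square-integrable $f(S',\Omega)$,

$$\langle f,G'\rangle=\langle f-\mathsf E[f|Y,\Omega],\sigma\rangle\le\|\sigma\|\,\langle f,(1-\Pi)f\rangle^{1/2}.$$

Take $f=\Pi^kf_0$ with $\|f_0\|=1$, and use $x^{2k}(1-x)\le1/k$ on $[0,1]$. Maximizing over $f_0$ gives

$$\|\Pi^kG'\|=O\bigl(\sqrt{\epsilon/(k\theta)}\bigr). \tag{9}$$

*The function $\psi$ nearly vanishes.* Let $p=\langle A',(1-\Pi^k)A'\rangle\in[0,P_A]$. Strict causality gives $\langle A',G'\rangle=0$. Hence, up to the error in (9),

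$$\langle V',(1-\Pi^k)V'\rangle=g^2p+Q,\qquad \langle S',(1-\Pi^k)S'\rangle=p+Q.$$

Next write $\Pi(1-\Pi^k)=(1-\Pi^k)-(1-\Pi)+\Pi^k(1-\Pi)$. The last operator has norm at most $1/k$, and $\langle S',(1-\Pi)S'\rangle=D+O(\sqrt\epsilon)$. Thus (8) becomes

$$|\psi(p)|=O\bigl(\sqrt{\epsilon/(k\theta)}+k^2\epsilon^{1/480}\bigr).$$

By (3), $\psi$ has a positive minimum on $[0,P_A]$. Choose $k=\lceil c_0\epsilon/\theta\rceil$, with the constant $c_0\geq1$ so large that the first error term is at most half of this minimum. Then $(\epsilon/\theta)^2\epsilon^{1/480}$ is bounded below by a positive constant, as claimed. ∎

To prove Theorem 1(b), take any $\epsilon\in(D_\Gamma(R)-D,\,1/2]$. If there is none, the bound is trivial. By Fano's inequality, some code of sensitivity at most $\Gamma$ is $\epsilon$-good. Proposition 1 applies with $\Omega=M$ and $\theta=\epsilon/((1+2Q)\Gamma)$, and gives $1/\Gamma=O(\epsilon^{1/960})$. Let $\epsilon$ decrease to $D_\Gamma(R)-D$. ∎

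### C. Proof of Lemma 2

Symbols in this subsection are local, and implied constants depend only on $C_0$. We may assume that $\eta$ is small and positive. If $\Omega$ is present, every construction and information quantity below is conditional on it, and norms average over it.

We show that each conditional mean is nearly affine given the other variable, and that the two slopes nearly agree. We then carry one slope along a Markov chain.

Put

$$E=S-w,\qquad Z=Y-v,\qquad \tilde v=v-\mathsf E[v|Y],\qquad \tilde w=w-\mathsf E[w|S].$$

By Lemma 1(ii), choose standard Gaussian vectors $E^*$, independent of $Y$, and $Z^*$, independent of $S$, with $\|E-E^*\|^2,\|Z-Z^*\|^2\le2\eta$. Define slopes and remainders by

$$H=\mathsf E[\tilde vE^{*\mathsf T}|Y],\qquad J=\mathsf E[\tilde wZ^{*\mathsf T}|S],$$

$$\tilde v=HE^*+r_v,\qquad \tilde w=JZ^*+r_w .$$

Both decompositions are orthogonal. In particular $\|H\|\le\|\tilde v\|$, $\|J\|\le\|\tilde w\|$, and $HH^{\mathsf T}\preceq\Sigma:=\operatorname{Cov}(v|Y)$.

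A subscript $L$ on a matrix means that its singular values are clipped at $L$. Clipping is the Frobenius projection onto a convex set, so it does not increase distances.

**Step 1: a less noisy observation.** Fix $\tau\in[\eta^{1/4},1/2]$. Put $s=\tau(1-\tau)$ and $d=Z^*-Z$, so that $\|d\|=O(\tau^2)$. With a fresh standard Gaussian vector $W$, let

$$Z^+=(1-\tau)Z^*+\sqrt s\,W,\qquad Y^+=v+Z^+ .$$

Given $Y$, observing $Y^+$ is equivalent to observing

$$\Delta=u+\sqrt s\,W,\qquad u=\tau\tilde v+(1-\tau)d .$$

We have $I(S;Y^+|Y)\le h(\Delta|Y)-h(\sqrt sW)$. Bound $h(\Delta|Y)$ by the cross-entropy with $\mathrm N(0,sI+\tau^2\Sigma)$. The normalized quadratic term is at most

$$1+\frac{2\tau\|\tilde v\|\|d\|+\|d\|^2}{s}=1+O(\tau^2).$$

By Lemma 1(i) and $\tau^2/s=\tau+O(\tau^2)$,

$$2\mathcal D(E|Y,Y^+)\le\frac1n\mathsf E\log\det(I+\tau\Sigma)+O(\tau^2)\le\tau\|\tilde v\|^2+O(\tau^2). \tag{10}$$

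In the other direction, $Y$ adds little to $Y^+$. Put $\zeta=(Y-Y^+)/\sqrt\tau$. Data processing gives $I(Y;Y^+|S)\le I(Z^*;Z^+)=\frac n2\log(1/\tau)$, so $h(\zeta|S,Y^+)\ge h(Z|S)$. Expanding the square and using $\|Z+d\|=1$ gives

$$\|\zeta\|^2=\|Z\|^2+\frac{1-\tau}{\tau}\|d\|^2 .$$

Hence $\mathcal D(\zeta|S,Y^+)\le\eta/\tau$. By Lemma 1(i), $I(S;Y|Y^+)\le n\eta/\tau$.

We claim that every square-integrable $m=m(Y,Y^+)$ satisfies

$$(1-\tau)\operatorname{Var}(m|S,Y^+)\le2\mathcal D(S-m|Y,Y^+)+O(\tau^2). \tag{11}$$

To see this, draw $r=\lceil1/\tau\rceil$ conditionally independent copies $Y^1,\dots,Y^r$ of $Y$ given $(S,Y^+)$. Put $m_j=m(Y^j,Y^+)$ and $\bar S=\mathsf E[S|Y^+,Y^1,\dots,Y^r]$. Given $(Y^j,Y^+)$, the other copies carry at most $rI(S;Y|Y^+)=O(n\tau^2)$ information about $S$. By Lemma 1(i) and (iii), each $\|\bar S-m_j\|^2$ is at most the right side of (11).

The average of these $r$ quantities can only decrease if $\bar S$ is replaced by the sample mean of the $m_j$. It then equals $(1-1/r)\operatorname{Var}(m|S,Y^+)$. This proves (11).

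**Step 2: the conditional means are nearly affine.** Given $S$, conditioning a function of $Z^*$ on $Z^+$ multiplies the squared norm of its degree-$j$ Hermite component by $(1-\tau)^j$. The function $\mathsf E[r_w|S,Z^*]$ has no component of degree zero or one. Consequently

$$\operatorname{Var}(w|S,Y^+)\ge\tau\|J\|^2+(2\tau-\tau^2)\|r_w\|^2=\tau\bigl(\|\tilde w\|^2+\|r_w\|^2\bigr)-O(\tau^2).$$

Let $\Lambda$ be $1/n$ times the expected sum of the eigenvalues of $\Sigma$ that exceed $1/\tau$. Apply (11) with $m=w$, followed by the first inequality of (10). Since $\log(1+x)\le x$ for $x\ge0$ and $\log(1+x)\le x\log2$ for $x\ge1$,

$$\|\tilde w\|^2+\|r_w\|^2+(1-\log2)\Lambda\le\|\tilde v\|^2+O(\tau).$$

The hypotheses are symmetric in $S$ and $Y$. Adding the symmetric inequality cancels $\|\tilde v\|^2$ and $\|\tilde w\|^2$. Thus $\|r_v\|^2$, $\|r_w\|^2$, $\Lambda$ and its symmetric counterpart are all $O(\tau)$.

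Take $\tau=L^{-2}$. Because $HH^{\mathsf T}\preceq\Sigma$, we have $\|H-H_L\|^2\le\Lambda$, and likewise for $J$. Replacing $E^*,Z^*$ by $E,Z$ costs at most $L\sqrt{2\eta}$. Therefore, for $2\le L\le\eta^{-1/8}$,

$$\|\tilde v-H_LE\|+\|\tilde w-J_LZ\|=O(1/L). \tag{12}$$

**Step 3: the slopes agree.** Take $\tau=\eta^{1/4}$ and $L=\eta^{-1/12}$, so that $L^2\tau=1/L$. Let $m=w+H_L^{\mathsf T}\Delta$. The definition of $\mathcal D$ gives

$$2\mathcal D(S-m|Y,Y^+)=2\mathcal D(E|Y,Y^+)+\|H_L^{\mathsf T}\Delta\|^2-2\langle H_LE,\Delta\rangle .$$

The first term is bounded in (10). The second is at most $\tau\|\tilde v\|^2+O(L^2\tau^2)$. By (12) and the independence of $W$, the inner product equals $\tau\|\tilde v\|^2+O(\tau/L)$. The leading terms cancel, and (11) gives

$$\operatorname{Var}(m|S,Y^+)=O(\tau/L).$$

The vector $\Delta^*=\sqrt sW-\tau Z^*$ is $\mathrm N(0,\tau I)$ and independent of $(S,Y^+)$. By Cauchy–Schwarz, $\langle m,J_L\Delta^*\rangle=O(\tau/\sqrt L)$. Direct expansion gives

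$$\langle m,J_L\Delta^*\rangle=-\tau\langle J,J_L\rangle+\tau\langle H_L^{\mathsf T},J_L\rangle+O(L\tau^2).$$

Since $\langle J,J_L\rangle\ge\|J_L\|^2$, we conclude that

$$\|J_L\|^2\le\langle H_L^{\mathsf T},J_L\rangle+O(L^{-1/2}).$$

Adding the symmetric inequality yields

$$\|H_L-J_L^{\mathsf T}\|=O(\eta^{1/48}). \tag{13}$$

Further clipping shows that (13) also holds for every smaller $L$.

**Step 4: one slope serves a whole chain.** Now take $L=\eta^{-1/240}$. Start from $U$ distributed as $S$, and alternately draw $Y$ given the current $S$ and $S$ given the current $Y$. Every adjacent pair of this Markov chain has the law of $(S,Y)$.

The mutual information between $U$ and the current element is nonincreasing. After one step it equals $I(S;Y)=h(Y)-h(Z|S)=O(n)$. So, among the next $\lceil L^4\rceil$ consecutive stretches of $2k+2$ steps that begin at an $S$, there is one over which it drops by $O(n/L^4)$. Label this deterministic stretch

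$$S_0,Y_0,S_1,\dots,Y_k,S_{k+1}.$$

For an adjacent pair $(S_i,Y_j)$ in the stretch, each of $I(S_i;U|Y_j)$ and $I(Y_j;U|S_i)$ is either zero or a one-step drop. By Lemma 1(i), the residuals $E,Z$ of that pair satisfy

$$\mathcal D(E|Y_j,U)+\mathcal D(Z|S_i,U)=O(L^{-4}).$$

Put $K=J_L(U)^{\mathsf T}$. The stretch lies within $O(kL^4)$ steps of $U$. By (13) and the triangle inequality, each $H_L(Y_j)$ and each $J_L(S_i)^{\mathsf T}$ is within $O(kL^4\eta^{1/48})=O(k/L)$ of $K$. Lemma 1(iv) and (12) then give, for every adjacent pair,

$$\|\tilde v-KE\|+\|\tilde w-K^{\mathsf T}Z\|=O(k/L).$$

Subtract these relations for the two neighbors of each element, and sum along the stretch:

$$\|v(S_{k+1})-v(S_0)-K(S_{k+1}-S_0)\|=O(k^2/L),$$

$$\|w(Y_k)-w(Y_0)-K^{\mathsf T}(Y_k-Y_0)\|=O(k^2/L).$$

Take inner products with $Y_k-Y_0$ and $S_{k+1}-S_0$, respectively. The terms containing $K$ coincide, so

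$$\langle v(S_{k+1})-v(S_0),\,Y_k-Y_0\rangle=\langle S_{k+1}-S_0,\,w(Y_k)-w(Y_0)\rangle+O(k^2/L).$$

By the Markov property, the left side equals $2\langle v,(1-\Pi^k)v\rangle$. The inner product on the right equals $2\langle S,(\Pi-\Pi^{k+1})S\rangle$. ∎

## III. Separate Noisy Sensors

By (7), the two encoders of a good code must transmit almost coherently. If they use different sensors, coherence itself limits how sensitive the action can be. The threshold then applies to all codes.

Suppose that the action encoder observes $G+W^A$ and the channel encoder observes $G+W^X$, both strictly causally. The sensor noises are i.i.d. $\mathrm N(0,t)$, independent of each other and of $(M,G,Z)$. Apart from the message, the encoders observe nothing else. At $t=0$ this model is equivalent to that of Section II. Let $D^{(t)}(R)$ be the least distortion achievable under the power constraints alone.

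**Theorem 2.** *Fix $0\le R<R_{\max}$.*

*(a) If $R>R_c$, then $D^{(t)}(R)-D^*(R)=\Theta(t)$ as $t\downarrow0$.*

*(b) If $R<R_c$, there is $c>0$ such that $D^{(t)}(R)-D^*(R)\ge c\,t^{960/961}$ for all small $t$. In particular, the excess distortion divided by $t$ tends to infinity.*

*Proof.* We begin with the lower bounds. Put $\Omega=(M,W^A)$ and $\theta=t/(Q+t)$, and consider an $\epsilon$-good code. Such codes exist for every $\epsilon>D^{(t)}(R)-D$, and we may assume that $\epsilon$ is small.

The pair $(G,G_\theta)$ has the law of two conditionally independent copies of $G$ given $G+W^X$. Since $X$ is a function of $(M,G+W^X)$, (7) gives

$$\|a(\Omega,G_\theta)-A\|^2=2\operatorname{Var}(A|\Omega,G+W^X)\le2\|A-X/\gamma\|^2\le C_1\epsilon \tag{14}$$

for a constant $C_1\ge1$. If $R<R_c$, apply Proposition 1 with $\max\{\theta,C_1\epsilon\}$ in place of $\epsilon$. This maximum is at least a constant times $\theta^{960/961}$. For small $t$ it must therefore equal $C_1\epsilon$, which proves (b).

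For any $R<R_{\max}$, combine (6) with $I(G;Y|\Omega)\le h(Y|\Omega)-h(Z)$ to obtain

$$\operatorname{Var}(A+X|\Omega)\ge\frac{QN}{D+\epsilon}-Q-N=N\psi(0)-O(\epsilon).$$

By (7), $\operatorname{Var}(A|\Omega)$ is then bounded below by a positive constant. The Hermite expansion of $a(\Omega,\cdot)$ gives

$$\|a(\Omega,G_\theta)-A\|^2\ge2\theta\operatorname{Var}(A|\Omega).$$

With (14), this proves the lower bound in (a).

For the upper bound, use the scheme of Section II-A with a design rate $R'$ in a compact neighborhood of $R$ inside $(R_c,R_{\max})$. Each encoder feeds its own readings to the filter. Reduce the offset variance to $P_A-p(1+t/Q)$, which is positive for small $t$. Both power constraints then hold.

In the unrotated system, $S$ acquires the term $FW^A$ and $Y$ acquires $F(W^A+\gamma W^X)$. The limiting output power changes by $O(t)$. So do the spectra and the cross-spectrum of $S$ and $Y$ given $\omega$, uniformly in frequency and in $R'$. The spectrum of $Y$ remains at least $N$.

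The analysis of Section II-A therefore gives rate $R'-O(t)$ and distortion $D^*(R')+O(t)$. Take $R'=R+C_2t$ with a large enough constant $C_2$. ∎

*Remark 3.* The sensors here measure the disturbance. If the channel encoder measured $S=A+G$ instead, the state would give it a link from the action encoder. Theorem 2 makes no claim about that model.

## IV. Illustrative Examples

### A. Unit Powers and Variances

Let $P_A=P_X=Q=N=1$. Then $D^*(R)=e^{2R}/6$ runs from $1/6$ to $1/2$. The threshold is half a bit, at distortion $1/3$. Affine actions attain the curve for $1/3\le D<1/2$, and no family of bounded sensitivity attains any of its points with $D<1/3$.

At the threshold, $\alpha=\beta=1/\sqrt2$ and $p=P_A$. The offsets vanish, and the rotations carry the entire message.

### B. A Weak Channel Encoder

The inequality $R_c<R_{\max}$ is equivalent to

$$\bigl(1+\sqrt{P_X/P_A}\bigr)^2>1+N/Q .$$

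When it fails, parts (b) of both theorems apply at every rate below capacity. For fixed $P_X,Q,N$, this happens whenever the action power is large enough.

### C. Nonadaptive Actions

For the nonadaptive tradeoff of [1, Prop. 1], affine encoders suffice throughout. Fix any $D$ with

$$\frac{QN}{P_X+Q+N}\le D<\frac{QN}{Q+N}.$$

Put $p=QN/D-Q-N$ and $\kappa=\sqrt{1+p/Q}$, and define

$$1+F(z)=\frac{1-\kappa z}{1-z/\kappa}.$$

Then $F$ is stable and strictly causal, $|1+F|=\kappa$ on the unit circle, and $FG$ has power at most $p$. Let $A$ be a message codeword, and send $X=\sqrt{(P_X-p)/P_A}\,A+FG$.

The effective noise $(1+F)G+Z$ is Gaussian with covariance at most $(QN/D)I$. Hence the rate

$$\frac12\log\Bigl(1+\frac{D\,(\sqrt{P_A}+\sqrt{P_X-p})^2}{QN}\Bigr)$$

is achievable. After decoding, the estimation error tends to $(1/Q+\kappa^2/N)^{-1}=D$. This is exactly the tradeoff in [1, Prop. 1]. The threshold thus appears only when the action, which is part of the estimated state, also carries the description of past disturbances.

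## V. Conclusions

In the Gaussian model of [1], and for rates below capacity, block quantization can be replaced by linear feedback exactly when the message rate is at least the capacity of the action-to-state channel. Nonlinear actions of bounded sensitivity do not extend this range. The same rate separates linear from superlinear growth of the distortion under separate noisy measurements of the disturbance.

The threshold is exact, but the exponents below it come from an argument that we have not optimized. We do not determine the true order of the loss there, nor the behavior in Theorem 2 at $R=R_c$.

## References

[1] C. Choudhuri and U. Mitra, "Action dependent strictly causal state communication," arXiv:1202.0934, 2012.

[2] T. Weissman, "Capacity of channels with action-dependent states," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] C. Choudhuri, Y.-H. Kim, and U. Mitra, "Causal state communication," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:1203.6027.

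[4] C. Choudhuri and U. Mitra, "How useful is adaptive action?" in *Proc. IEEE GLOBECOM*, 2012.

[5] B. Ahmadi and O. Simeone, "On channels with action-dependent states," arXiv:1202.4438, 2012.

[6] S. I. Bross and A. Lapidoth, "The rate-and-state capacity with feedback," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[7] Y. Chen, T. Oechtering, M. Skoglund, and Y. Luo, "On general capacity-distortion formulas of integrated sensing and communication," arXiv:2310.11080, 2023.

[8] M. Gastpar, B. Rimoldi, and M. Vetterli, "To code, or not to code: Lossy source-channel communication revisited," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[9] A. Sutivong, M. Chiang, T. M. Cover, and Y.-H. Kim, "Channel capacity and state estimation for state-dependent Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[10] A. Lapidoth and S. Tinguely, "Sending a bivariate Gaussian over a Gaussian MAC," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

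[11] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[12] F. Shirani and S. S. Pradhan, "On the sub-optimality of single-letter coding over networks," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[13] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[14] A. Bhattacharyya, "On some sets of sufficient conditions leading to the normal bivariate distribution," *Sankhyā*, vol. 6, 1943.

[15] T. Isomura, "Information mechanics: conservation and assimilation," arXiv:2601.15028, 2026, Sec. SI.9.

[16] M. M. Mahvari and G. Kramer, "Stability of Bernstein's theorem and soft doubling for vector Gaussian channels," arXiv:2212.04484, 2022.

[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[18] R. M. Gray, "Toeplitz and circulant matrices: A review," *Found. Trends Commun. Inf. Theory*, vol. 2, 2006.

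[19] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.
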